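# A sampling theorem for ergodic signals with a spectral density and finite rate of innovation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary random signal which has a spectral density and is ergodic under the sampling shift. Suppose that it has at most $\rho$ degrees of freedom per unit of time, of whatever kind. We prove that one filter followed by a uniform sampler determines the signal almost surely at every rate above $\rho$. The kernels that achieve this form a dense $G_\delta$ set, which depends on the law of the signal. The bound $\rho$ cannot be lowered in general.

This follows from a theorem which needs no parametric model. We define a folded rate of innovation, which accounts for aliasing, and show that sampling above it allows exact reconstruction, while sampling below it rules out stable reconstruction. The main tool is a spectral extrapolation theorem: an ergodic sequence with a spectral density is determined by some set of frequencies whose measure exceeds its information dimension by arbitrarily little.

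We give applications to streams of Diracs and to piecewise bandlimited signals. The reconstruction results are existence theorems, with no algorithm or error rate.

**Index Terms**

Sampling, rate of innovation, information dimension, aliasing, ergodic processes, spectral extrapolation, Poisson processes.

## I. Introduction

An acquisition device usually filters a waveform $x(t)$ and reads the result every $T$ seconds. With a sampling kernel $\varphi$, its output is

$$y[n]=\langle x,\varphi(\cdot-nT)\rangle,\qquad n\in\mathbb Z. \tag{1}$$

Vetterli, Marziliano and Blu [22] proposed that the required rate $1/T$ should be set by the **rate of innovation**, the number of degrees of freedom of the signal per unit of time. They confirmed this for streams of Diracs and piecewise polynomials which are periodic, of finite length, or of bounded local density. They also asked which signals can be sampled in this way, and with which kernels.

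We address these questions for stationary random signals which have a spectral density and are ergodic under the shift by $T$. Reconstruction means almost sure reconstruction from all the samples, the law of the signal being known. We prove the following.

1. Every such signal with at most $\rho$ degrees of freedom per unit of time is determined by the samples (1) when $1/T>\rho$, for a generic kernel in the sense of Baire (Theorem 3). No particular signal model and no bound on the local density are needed. For some such signals, no kernel works when $1/T<\rho$ (Proposition 3).
2. For signals that need not be finite dimensional on intervals, such as multiband signals, the average rate is not enough. We define a **folded rate of innovation** $\rho_T$. A generic kernel determines the signal if $1/T>\rho_T$, and no kernel determines it stably if $1/T<\rho_T$ (Theorem 2).
3. An ergodic sequence with a spectral density and lower information dimension rate $d$ is determined by its restriction to some set of frequencies of measure at most $d+\eta$, for any $\eta>0$ (Theorem 1).

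Later work on finite rate of innovation has treated other kernels [2], [17], multichannel systems [4], and smooth models with finitely many parameters [14]. General stationary sources have been studied in analog compression, where rates above the information dimension are achievable [23], [10], [20]; see [7], [8] for converses. Those achievability results apply an unstructured matrix to each long block. The system (1) is far more rigid, since it only combines frequencies that are aliases of one another. For this system, second order and Gaussian theories are available [12], [11]. To our knowledge, no earlier theorem shows that it reaches the rate of innovation for general signals. The closest result to Theorem 1 that we know is that a finitely valued stationary sequence with a spectral gap is periodic [1].

The paper is organized as follows. Section II gives the definitions. Section III proves the extrapolation theorem in discrete time, and Section IV derives the sampling theorem in continuous time. Section V specializes it to signals with finitely many degrees of freedom on intervals, and Section VI gives applications. The Appendix collects the facts (A1)–(A8) on entropy that are used in the proofs.

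## II. Stationary signals with finite rate of innovation

### A. Bands and information dimension

Let $\tau$ be an invertible ergodic measure preserving map of a standard probability space, and let $Uf=f\circ\tau$. A random variable $f$ stands for the stationary sequence $(U^nf)$. Norms of random variables are $L^2$ norms.

For a bounded Borel function $a$ on $\mathbb T=\mathbb R/\mathbb Z$, write $a(U)$ for the filter with frequency response $a$, so that $e^{2\pi i\xi}$ gives $U$. Put $P_B=1_B(U)$. A **band** is a Borel set $B=-B\subset\mathbb T$, and $|B|$ is its measure.

A **factor** is a $\tau$-invariant $\sigma$-field. We write $\sigma[f]$ for the factor generated by all the $U^nf$. Conditional expectation on a factor $\mathcal A$ commutes with filters, and we set

$$e(f\mid\mathcal A)=\|f-\mathbb E[f\mid\mathcal A]\|.$$

Conditional entropy is denoted by $H(g\mid\mathcal A)$, and the conditional entropy rate by

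$$h(g\mid\mathcal A)=\lim_{n\to\infty} \frac1n H(g,\dots,U^{n-1}g\mid\mathcal A).$$

The quantizer $Q_\varepsilon u=\varepsilon\lfloor u/\varepsilon\rfloor$ acts on each real coordinate.

*Definition 1:* The lower information dimension rate [19], [5] of a square integrable random vector $u$, given a factor $\mathcal A$, is

$$d(u\mid\mathcal A)=\liminf_{\varepsilon\to0}\frac{h(Q_\varepsilon u\mid\mathcal A)}{\log(1/\varepsilon)}. \tag{2}$$

### B. Signals and kernels

*Definition 2:* A signal is **admissible** if it is a real stationary random tempered distribution $x$, ergodic under the shift $\tau$ by $T$, with a tempered spectral density $S$:

$$\mathbb E\langle x,\psi\rangle^2=\int|\hat\psi(\nu)|^2S(\nu)\,d\nu .$$

A constant mean is always subtracted first.

The **kernels** form the Hilbert space $\mathcal K$ of real functions with $\|\psi\|_{\mathcal K}^2=\int|\hat\psi|^2(1+S)<\infty$. This is $L^2(\mathbb R)$ when $S$ is bounded. The map $X(\psi)=\langle x,\psi\rangle$ extends continuously to $\mathcal K$, and the samples are $y[n]=U^nX(\varphi)$.

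For a band $B$ we have $P_BX(\psi)=X(\psi_B)$, where $\hat\psi_B(\nu)=1_B(\nu T)\hat\psi(\nu)$. Let $\mathcal F_B$ be the factor generated by all the $P_BX(\psi)$. It describes the signal at all frequencies that alias into $B$.

A kernel $\varphi$ **determines** $x$ if every $X(\psi)$ is $\sigma[X(\varphi)]$-measurable. Equivalently, $x$ is almost surely equal to a Borel function of its samples. A property holds for a **generic** kernel if it holds on a dense $G_\delta$ subset of $\mathcal K$.

### C. Rates of innovation

We count degrees of freedom with **probes**, which by default are the smooth compactly supported functions. Theorems 2 and 3 hold for any space $\mathcal D$ of compactly supported probes which is dense in $\mathcal K$ and invariant under shifts by multiples of $T$.

*Definition 3:* A signal has **at most $\rho$ degrees of freedom per unit of time** if the following holds for each $\alpha>0$ and all large $t$. For any probes $\psi_1,\dots,\psi_M$ supported in $(0,t)$, the vector $(X(\psi_i))_{i\le M}$ lies with probability at least $1-\alpha$ in a bounded set of upper box dimension at most $(\rho+\alpha)t$.

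This makes the count of [22] precise. It holds whenever, with high probability, the restriction of $x$ to $(0,t)$ belongs to one of countably many families with at most $(\rho+\alpha)t$ real parameters, on which each $X(\psi)$ depends in a locally Lipschitz way. With $\mu$ events per unit of time on average, one can take:

- $\rho=\mu$ for bilevel signals;
- $\rho=2\mu$ for weighted Diracs;
- $\rho=(R+2)\mu$ for piecewise polynomials of degree $R$.

The next definition applies to every admissible signal.

*Definition 4:* The rate of innovation of a band $A$, and the **folded rate of innovation**, are

$$\rho(A)=\frac1T\sup_u\, d(u\mid\mathcal F_{A^c}),\qquad \rho_T=\sup_{|A|>0}\frac{\rho(A)}{|A|}, \tag{3}$$

where $u$ ranges over finite vectors $(X(\psi_1),\dots,X(\psi_M))$ with $\psi_i\in\mathcal D$.

Thus $\rho(A)$ measures what remains unknown when all frequencies that alias outside $A$ are given. The samples devote $|A|/T$ numbers per unit of time to this remainder.

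For a Gaussian signal, the rank formula of [5] gives $T\rho(A)=\int_Am$, where $m(\xi)$ counts the integers $k$ with $S((\xi+k)/T)>0$. If $m\ge2$ on a set of positive measure, no kernel determines the signal, however small $\rho(\mathbb T)$ is. Indeed, Gaussian conditional expectations are linear, and the samples provide one linear combination of aliases at each $\xi$. A condition on every band is therefore unavoidable.

## III. Discrete-time stationary signals

In [22], a few Fourier coefficients of a stream of Diracs determine the others through an annihilating filter. We show that spectral extrapolation is possible without any algebraic structure. The idea is to observe one very narrow band after another. Each new band removes close to the largest possible amount of entropy, until what is left is either small or of zero entropy.

### A. The information in a narrow band

Write $\Pi(\mathcal A)$ for the factor generated by the finitely valued variables $g$ with $h(g\mid\mathcal A)=0$; see (A7). Let $I(\xi,N)$ be the arc with center $\xi$ and length $1/N$, and let $B(\xi,N)=I(\xi,N)\cup I(-\xi,N)$.

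The next lemma rests on the fact that a narrow band is nearly Gaussian. We use martingale approximation, as Peligrad and Wu [15] do for Fourier transforms. Reeves and Pfister [18] use a conditional central limit theorem for a similar purpose in the case of random matrices.

*Lemma 1:* There is an absolute constant $C_0>0$ with the following property. Let $v$ be real with a spectral density, let $\mathcal G=\Pi(\mathcal A)$, and let $s$ be the spectral density of $v^\circ=v-\mathbb E[v\mid\mathcal G]$. Let $g\in L^2$ be real and discrete with $H(g)<\infty$, and let $s_g$ be the density of the absolutely continuous part of the spectral measure of $v-g$.

If $\delta,\varepsilon>0$ and $\Sigma=\{s>\delta^2\}$ has positive measure, then for all $\xi$ in a subset of $\Sigma$ of positive measure,

$$\limsup_{N\to\infty}N\Big(h(g\mid\mathcal G)-h\big(g\mid\mathcal G\vee\sigma[P_{B(\xi,N)}v]\big)\Big)\ \ge\ 2\log\frac\delta\varepsilon-C_0-\frac{s_g(\xi)}{\varepsilon^2}. \tag{4}$$

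*Proof:* We first replace $v^\circ$ near $\xi$ by a martingale difference. Then we show that its quantized narrowband samples have large entropy, and that $g$ nearly determines these samples. The letter $C$ denotes absolute constants.

**1. Martingale approximation.** For a finitely valued real $g'$, put $\mathcal G_n=\mathcal G\vee\sigma(U^mg':m\le n)$. By (A7), these $\sigma$-fields decrease to $\mathcal G$ as $n\to-\infty$. Taking $g'$ close to $v$ and then $r$ large, we can make

$$w=g'-\mathbb E[g'\mid\mathcal G_{-r}]$$

arbitrarily close to $v^\circ$. By Markov's inequality, we may assume that the spectral density $s'$ of $v^\circ-w$ is less than $\min(\varepsilon,\delta/2)^2$ on a subset $\Sigma'\subset\Sigma$ of positive measure.

Telescoping gives $w=\sum_{k=0}^{r-1}U^{-k}D_k$, where each $D_k$ is bounded and $\mathcal G_0$-measurable, with $\mathbb E[D_k\mid\mathcal G_{-1}]=0$. The spectral density of $w$ is $\|D(\xi)\|^2$, where $D(\xi)=\sum_ke^{-2\pi ik\xi}D_k$. Writing $I=I(\xi,N)$, almost every $\xi\in\Sigma'$ has the following properties:

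- $\|D(\xi)\|\ge\sqrt{s(\xi)}-\sqrt{s'(\xi)}>\delta/2$;
- $e^{4\pi i\xi}$ is not an eigenvalue of $U$;
- $N\|P_I(v-g)\|^2\to s_g(\xi)$ and $N\|P_I(v^\circ-w)\|^2\to s'(\xi)$.

Fix such a $\xi$, and put $D=D(\xi)$ and $a=\|D\|$. The spectral density of $w-D$ is continuous and vanishes at $\xi$. Hence

$$\limsup_{N\to\infty}\|\sqrt N P_I(v^\circ-D)\|\le\varepsilon. \tag{5}$$

**2. Gaussian limit.** For an integer $L\ge1$, define

$$W_j=L^{-1/2}\sum_{n=1}^Le^{-2\pi in\xi}\,U^{jL+n}D,\qquad j\in\mathbb Z .$$

For $z\in\mathbb C$, the variable $\operatorname{Re}(\bar zW_0)$ is a sum of martingale differences bounded by $O(L^{-1/2})$. Their conditional variances add up to

$$\frac1{2L}\sum_{n=1}^L\Big(|z|^2\,U^n\mathbb E[|D|^2\mid\mathcal G_{-1}]+\operatorname{Re}\big(\bar z^2e^{-4\pi in\xi}\,U^n\mathbb E[D^2\mid\mathcal G_{-1}]\big)\Big).$$

By the mean ergodic theorem, this tends to $|z|^2a^2/2$. The martingale central limit theorem [9, Corollary 3.1] gives a normal limit for arrays with uniformly vanishing increments whose total conditional variance tends in probability to a constant. So $W_0$ converges in law to a circular complex Gaussian of variance $a^2$.

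The same argument applies after conditioning on any events of $\mathcal G_0$, depending on $L$, whose probabilities stay bounded below. Consequently, for each set $E\subset\mathbb C$ with null boundary, $\mathbb P(W_0\in E\mid\mathcal G_0)$ converges in $L^1$ to the Gaussian measure of $E$.

Now $W_j$ is $\mathcal G_{(j+1)L}$-measurable. By stationarity and successive conditioning, any finite set of the $W_j$ is asymptotically independent Gaussian. For $j\ge0$, this also holds conditionally on $\mathcal G_0$, in the sense just described.

**3. Narrowband samples.** Let $\beta$ be a circular complex Brownian motion with variance $a^2$ per unit of time. With $\operatorname{sinc}t=\sin(\pi t)/\pi t$, the variables

$$\Gamma^*_m=\int\operatorname{sinc}(t-m)\,d\beta(t),\qquad m\in\mathbb Z,$$

are independent Gaussians of variance $a^2$. Choose $J$ and a compactly supported step function $\theta$, with value $\theta_j$ on $(j/J,(j+1)/J]$, such that $a\|\theta-\operatorname{sinc}\|_2<\varepsilon$. Put $\Gamma_j=\sqrt J\,(\beta((j+1)/J)-\beta(j/J))$.

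Choose a finitely valued $q:\mathbb C\to\mathbb C$, whose level sets have null boundaries, such that $J^{-1/2}\sum_j|\theta_j|\,\|\Gamma_0-q(\Gamma_0)\|<\varepsilon$. Define

$$Z^\Gamma=Q_\varepsilon\Big(J^{-1/2}\sum_j\theta_jq(\Gamma_j)\Big),\qquad Z=Q_\varepsilon\Big(J^{-1/2}\sum_j\theta_jq(W_j)\Big).$$

Then $\|Z^\Gamma-\Gamma_0^*\|\le4\varepsilon$. Each value of $Q_\varepsilon\Gamma_0^*$ has probability at most $\varepsilon^2/\pi a^2$. By (A1) and (A2), the entropy rate of $Z^\Gamma$ under the unit time shift satisfies

$$h(Z^\Gamma)\ge H(Q_\varepsilon\Gamma^*_0)-C\ge2\log(\delta/\varepsilon)-C. \tag{6}$$

Let $N=JL$, and let $L\to\infty$ along a sequence on which $e^{2\pi iL\xi}\to1$. We have the orthogonal expansion

$$\sqrt NP_ID=N^{-1/2}\sum_n\operatorname{sinc}(n/N)\,e^{-2\pi in\xi}\,U^nD .$$

Replacing sinc by $\theta$ turns this into $J^{-1/2}\sum_j\theta_je^{-2\pi ijL\xi}W_j$, with an error whose norm tends to $a\|\theta-\operatorname{sinc}\|_2$. Also $\|W_j-q(W_j)\|\to\|\Gamma_0-q(\Gamma_0)\|$, because $\|W_j\|=a$ and $q$ is bounded. Therefore

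$$\limsup\|Z-\sqrt NP_ID\|\le4\varepsilon. \tag{7}$$

**4. Entropy.** Write $h'$ for entropy rates under $\tau^N$. Let $\mathbf q=(q(W_0),\dots,q(W_{J-1}))$, and let subscripts on $\mathbf q$ and $Z$ denote shifts by $\tau^N$. The past of $\mathbf q$ is $\mathcal G_0$-measurable, and $Z$ is a fixed function of finitely many shifts of $\mathbf q$. By (A1), for every $p$,

$$h'(Z\mid\mathcal G)\ge H(\mathbf q\mid\mathcal G_0)-H(\mathbf q\mid\mathbf q_{-p},\dots,\mathbf q_{-1},Z_{-p},\dots,Z_p).$$

By part 2, both terms converge to their counterparts for the independent variables $q(\Gamma_j)$. Letting $p\to\infty$ afterwards, and using (A1) again, gives

$$\liminf h'(Z\mid\mathcal G)\ge h(Z^\Gamma).$$

Put $V=Q_\varepsilon(\sqrt NP_Iv)$, which is $\sigma[P_{B(\xi,N)}v]$-measurable. By (5) and (7), $Z$ is eventually within $8\varepsilon$ of $V-\sqrt NP_I\mathbb E[v\mid\mathcal G]$ in $L^2$. So (A1), (A2) and (6) give

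$$\liminf h'(V\mid\mathcal G)\ge2\log(\delta/\varepsilon)-C .$$

On the other hand, (A2) and $2\log(1+t)\le1+t^2$ give

$$H(V\mid\sigma[g])\le C+N\|P_I(v-g)\|^2/\varepsilon^2 .$$

Finally, expand the joint entropy rate of $V$ and $(g,\dots,U^{N-1}g)$ by (A1) in both orders. This shows that the expression under the limit in (4) is at least $h'(V\mid\mathcal G)-H(V\mid\sigma[g])$, and (4) follows. ■

### B. The part of zero entropy

Lemma 1 says nothing about $\mathbb E[v\mid\mathcal G]$. We capture this part with a sparse random comb of frequencies, much finer than the resolution of the decoding window.

*Lemma 2:* Let $v$ be real with a spectral density. Suppose $\|v-g\|<\delta$, where $g$ is real and finitely valued with $h(g\mid\mathcal A)=0$. For each $\eta>0$ there is a band $E$ with $|E|\le\eta$ and

$$e(v\mid\mathcal A\vee\sigma[P_Ev])<8\delta .$$

*Proof:* It suffices to estimate $g$ within $7\delta$. Removing from $v$ the frequencies where its density is very large preserves $\|v-g\|<\delta$, and can only reduce $\sigma[P_Ev]$. So we assume that the density is at most $\Lambda$.

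Let $m=\max|g|$ and $p=\min(\eta,1)/12$. Choose $\alpha>0$ with $4m^2\alpha<\delta^2$ and $p^{-1}m\sqrt{2\alpha\Lambda}<\delta^2$.

**1. A short list.** Write $\mathbf f=(f,\dots,U^{n-1}f)$ for the window of length $n$ of a variable $f$. Let $\mathcal L$ be the list of words $z$ with $\mathbb P(\mathbf g=z\mid\mathcal A)\ge e^{-\alpha n}$. It is $\mathcal A$-measurable and has at most $e^{\alpha n}$ elements. Fix $n\ge1/\alpha$ so large that

$$\mathbb P(\mathbf g\notin\mathcal L)\le H(\mathbf g\mid\mathcal A)/\alpha n\le\alpha .$$

**2. A random comb.** Let $\chi_i$, $0\le i<L$, be the hat functions on $\mathbb T$ with centers $i/L$, half-width $1/L$ and sum $1$. Let $b_i$ be independent Bernoulli variables of mean $p$, independent of the signal. Let $E$ be the union of the supports of the $\chi_i$ with $b_i=1$ and of their reflections. Its expected measure is at most $4p$.

From $P_Ev$ we can compute

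$$p^{-1}\operatorname{Re}\sum_ib_i\chi_i(U)v=v+r,\qquad r=p^{-1}\operatorname{Re}\sum_i(b_i-p)\chi_i(U)v .$$

Let $\hat{\mathbf g}$ be a word of $\mathcal L$ nearest to $\mathbf v+\mathbf r$, or a fixed word if $\mathcal L$ is empty. When $\mathbf g\in\mathcal L$, we have $|\mathbf v-\hat{\mathbf g}|^2\le|\mathbf v-\mathbf g|^2+2\,\mathbf r\cdot(\hat{\mathbf g}-\mathbf g)$, and so

$$|\hat{\mathbf g}-\mathbf g|^2\le4|\mathbf v-\mathbf g|^2+8\max_{z\in\mathcal L}|\mathbf r\cdot z|. \tag{8}$$

**3. The interference.** The Fourier coefficients of $\chi_0$ are $c_k=L^{-1}\operatorname{sinc}^2(k/L)$, and they sum to $1/L$ on each residue class modulo $L$. Parseval's identity on $\mathbb Z/L\mathbb Z$ and the Cauchy–Schwarz inequality give, pointwise,

$$\sum_i|\chi_i(U)f|^2=L\sum_{j=0}^{L-1}\Big|\sum_{k\equiv j}c_kU^kf\Big|^2\le\sum_kc_kU^k|f|^2. \tag{9}$$

By ergodicity, the right side tends to $\|f\|^2$ in $L^1$ as $L\to\infty$.

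Apply (9) to $v_z=\sum_{k<n}z_kU^kv$, for each of the finitely many words $z$. Note that $\|v_z\|^2\le\Lambda m^2n$. For a fixed realization of the signal, Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give

$$\mathbb E_b\max_{z\in\mathcal L}|\mathbf r\cdot z|\le p^{-1}\sqrt{2\alpha n}\,\max_z\Big(\sum_i|\chi_i(U)v_z|^2\Big)^{1/2}.$$

For large $L$, the expectation of the right side is at most $\delta^2n$.

Combining this with (8) and the event $\mathbf g\notin\mathcal L$, we obtain $\mathbb E|\hat{\mathbf g}-\mathbf g|^2\le13\delta^2n$. By Markov's inequality, some choice of the $b_i$ gives both $|E|\le12p$ and a mean square error of at most $39\delta^2n$. By stationarity, $e(g\mid\mathcal A\vee\sigma[P_Ev])^2\le39\delta^2<49\delta^2$. ■

### C. Spectral extrapolation

The two lemmas lead to the following result.

**Theorem 1:** Let $v$ be a real square integrable variable with a spectral density, on an ergodic system. Let $\mathcal A$ be a factor and let $\eta>0$. There is a band $F$ with

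$$|F|\le d(v\mid\mathcal A)+\eta$$

such that $v$ is measurable with respect to $\mathcal A\vee\sigma[P_Fv]$. If $v=P_Bv$, one can take $F\subset B$.

*Proof:* We first obtain reconstruction to a prescribed accuracy. We then make it exact by adding bands of nearly minimal measure.

**1.** We claim that for all $\delta,\eta>0$ there is a band $F$ with

$$|F|\le d(v\mid\mathcal A)+\eta,\qquad e(v\mid\mathcal A\vee\sigma[P_Fv])<16\delta. \tag{10}$$

Let $g=Q_\varepsilon v$, and put

$$\Phi(F)=h\big(g\mid\Pi(\mathcal A\vee\sigma[P_Fv])\big),\qquad \kappa(\xi)=\log\frac\delta\varepsilon-C_0-\frac{s_g(\xi)}{\varepsilon^2}.$$

Call a band $F$ *efficient* if $\Phi(\emptyset)-\Phi(F)\ge\int_F\kappa$. The empty band is efficient. So is the union of an increasing sequence of efficient bands, because $\Phi$ is decreasing and $\kappa$ is integrable. By exhaustion, there is an efficient band $F$ contained in no efficient band of larger measure.

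Since $\int s_g\le\varepsilon^2$, efficiency gives

$$|F|\,\big(\log(\delta/\varepsilon)-C_0\big)\le h(Q_\varepsilon v\mid\mathcal A)+1 .$$

For a suitable small $\varepsilon$, this yields $|F|\le d(v\mid\mathcal A)+\eta/2$.

Let $\mathcal G=\Pi(\mathcal A\vee\sigma[P_Fv])$, and let $s$ be as in Lemma 1. It vanishes on $F$. Suppose that $s>\delta^2$ on a set of positive measure. Then (4) holds at some $\xi\notin F\cup\{0,1/2\}$ which is a Lebesgue point of both $1_{F^c}$ and $\kappa1_{F^c}$. For $B=B(\xi,N)$, we have

$$\Phi(F\cup B)\le h(g\mid\mathcal G\vee\sigma[P_Bv]),\qquad N\int_{B\setminus F}\kappa\to2\kappa(\xi).$$

The right side of (4) is strictly larger than $2\kappa(\xi)$. So for some large $N$, the band $F\cup B$ is efficient and has larger measure than $F$, a contradiction.

Thus $e(v\mid\mathcal G)\le\delta$. By (A7), $v$ is within $2\delta$ of a finitely valued variable whose entropy rate given $\mathcal A\vee\sigma[P_Fv]$ is zero. Adding to $F$ a band of measure at most $\eta/2$ from Lemma 2 proves (10).

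**2.** Put $\mathcal A_0=\mathcal A$. For $j\ge1$, let $m_j$ be the infimum of $|F|$ over the bands with

$$e(v\mid\mathcal A_{j-1}\vee\sigma[P_Fv])<1/j. \tag{11}$$

Choose such a band $F_j$ with $|F_j|\le m_j+\eta2^{-j}$. Set $w_j=P_{F_j}v$ and $\mathcal A_j=\mathcal A_{j-1}\vee\sigma[w_j]$.

We claim that $d(w_j\mid\mathcal A_{j-1})\ge m_j$. Otherwise, (10) applied to $w_j$ gives bands $F'\subset F_j$ with $|F'|<m_j$ and with $e(w_j\mid\mathcal A_{j-1}\vee\sigma[P_{F'}v])$ arbitrarily small. By (A8), one of these bands satisfies (11), against the definition of $m_j$.

Now (A6) and (A5) give, for every $J$,

$$\sum_{j\le J}m_j\le d\big((w_1,\dots,w_J)\mid\mathcal A\big)\le d(v\mid\mathcal A).$$

The band $F=\bigcup_jF_j$ has the required measure, and (11) shows that $e(v\mid\mathcal A\vee\sigma[P_Fv])=0$. If $v=P_Bv$, replace $F$ by $F\cap B$. ■

For a Gaussian sequence and trivial $\mathcal A$, the dimension is the measure of the set where the spectral density is positive [5], and no smaller band determines the sequence.

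## IV. Continuous-time stationary signals

Theorem 1 is free to choose its frequencies, whereas a uniform sampler delivers a single combination of the aliases of each frequency. Choosing these combinations resembles choosing an independent transversal in a matroid. The condition $T\rho(A)\le|A|$ is modeled on Rado's condition [16] and on Lovász's version for generic vectors [13]. Nonlinear dependence need not have the exchange property of a matroid, so we argue directly.

### A. Reusing redundant bands

Suppose that the samples in a band $G$ are a function of the samples outside $G$. Any change of the kernel on the aliases of $G$, however small, can then be isolated by subtraction. The band carries a new measurement and the old one is kept. We repeat this operation on a nested family of bands.

*Proposition 1:* Let $x$ be admissible, with $\lambda=T\rho_T<1$. For any $\varphi_0\in\mathcal D$ and $\alpha>0$, there are a kernel $\varphi$ and a band $B$ such that

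$$\|\varphi-\varphi_0\|_{\mathcal K}<\alpha,\qquad|B^c|<\alpha,\qquad\mathcal F_B\subset\sigma[X(\varphi)].$$

*Proof:* We describe an update of the kernel, show that only finitely many updates can occur, and examine the final state.

Fix a sequence $\psi_i\in\mathcal D$ which is dense in $\mathcal K$, and put $f_i=X(\psi_i)$. Let $\mathcal M$ be the set of variables $v$ for which, outside bands $D$ of arbitrarily small measure, $P_{D^c}v$ is a finite sum of terms $P_EX(\psi)$, with $E$ a band and $\psi\in\mathcal D$. By (A1), (A2), (A4) and (A5), every finite vector $v$ with entries in $\mathcal M$ satisfies

$$d(v\mid\mathcal F_{A^c})\le T\rho(A)\le\lambda|A| \tag{12}$$

for every band $A$.

Fix an integer $K\ge2$, and then $\eta>0$, such that $\lambda^{K-1}+2K\eta/(1-\lambda)<\alpha$. A *state* consists of a kernel $\varphi$ with $Y=X(\varphi)\in\mathcal M$, and of bands $\mathbb T=B_0\supset B_1\supset\dots\supset B_K$, such that

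$$\mathcal F_{B_{k+1}}\subset\mathcal Y_k\quad(0\le k<K),\qquad\text{where }\ \mathcal Y_k=\sigma[P_{B_k}Y]. \tag{13}$$

We start from $\varphi_0$ and $B_1=\dots=B_K=\emptyset$. Write $L_k=B_k\setminus B_{k+1}$.

**1. The update.** Suppose that for some $k<K$,

$$d(P_{L_k}Y\mid\mathcal Y_{k+1})<|L_k|-2\eta. \tag{14}$$

Apply Theorem 1 to $P_{L_k}Y$ given $\mathcal Y_{k+1}$, and let $G$ be the complement in $L_k$ of the resulting band. Then

$$|G|>\eta,\qquad\mathcal Y_k=\sigma[P_{B_k\setminus G}Y]. \tag{15}$$

Put $\mathcal A_0=\mathcal Y_k$ and $R_1=G$. For $i=1,2,\dots$, apply Theorem 1 to $v_i=P_{R_i}f_i$ given $\mathcal A_{i-1}$. We obtain a band $G_i\subset R_i$ with

$$|G_i|\le d(v_i\mid\mathcal A_{i-1})+\eta2^{-i-2},\qquad \mathcal A_i:=\mathcal A_{i-1}\vee\sigma[P_{G_i}f_i]=\mathcal A_{i-1}\vee\sigma[v_i]. \tag{16}$$

Set $R_{i+1}=R_i\setminus G_i$, and finally $R=\bigcap_iR_i$. The update replaces $B_{k+1}$ by $B_{k+1}\cup R$, and replaces the kernel by

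$$\varphi'=\varphi+\sum_i\gamma_i(\psi_i)_{G_i},\qquad\text{so that}\qquad Y'=Y+\sum_i\gamma_iP_{G_i}f_i .$$

The numbers $\gamma_i>0$ are chosen with $\sum_i\gamma_i\|\psi_i\|_{\mathcal K}<\alpha\eta/6K$. The bands $G_i$ are disjoint, so $Y'\in\mathcal M$.

We check that no $\mathcal Y_j$ decreases. For $j>k$, the old $B_j$ is disjoint from $G$, and $Y'$ agrees with $Y$ outside $G$. For $j\le k$, the new $\mathcal Y_j$ contains $\sigma[P_{B_j\setminus G}Y]$, which is the old $\mathcal Y_j$ by (15).

In particular, the new $\mathcal Y_k$ determines $P_{G_i}(Y'-Y)=\gamma_iP_{G_i}f_i$ for every $i$. It therefore contains every $\mathcal A_i$, determines every $P_Rf_i=P_Rv_i$, and contains $\mathcal F_R$. Hence (13) still holds.

**2. Termination.** By (15) and (16),

$$\eta<|R|+\sum_id(v_i\mid\mathcal A_{i-1})+\eta/4 .$$

So at least one of two cases occurs.

- We have $|R|>\eta/4$. For a given $k$ this happens at most $4/\eta$ times, since $B_{k+1}$ only grows.
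- By (A6), some finite vector $v=(v_1,\dots,v_I)$ has dimension greater than $\eta/2$ given the old $\mathcal Y_k$. This vector is measurable with respect to the new $\mathcal Y_k$.

If the second case occurs $n$ times for the same $k$, then by (A5) and (A6) the concatenation of these vectors has dimension greater than $n\eta/2$. By (12) with $A=\mathbb T$, we get $n<2/\eta$.

There are thus at most $6K/\eta$ updates, and the final kernel is within $\alpha$ of $\varphi_0$.

**3. The final state.** Now (14) fails for every $k<K$. Let $A_k=B_k^c=L_0\cup\dots\cup L_{k-1}$. For $1\le k<K$, use in turn (A6), then (13) with (A5), then (12):

$$
\begin{aligned}
|A_k|-2k\eta&\le d\big((P_{L_{k-1}}Y,\dots,P_{L_0}Y)\mid\mathcal Y_k\big)\\
&\le d\big((P_{L_{k-1}}Y,\dots,P_{L_0}Y)\mid\mathcal F_{B_{k+1}}\big)\le\lambda|A_{k+1}| .
\end{aligned}
$$

Iterating gives $|A_1|\le\lambda^{K-1}+2K\eta/(1-\lambda)<\alpha$. Since $\mathcal F_{B_1}\subset\mathcal Y_0=\sigma[Y]$, we take $B=B_1$. ■

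### B. The sampling theorem

A category argument, of the kind used to construct generators in ergodic theory [21], removes the exceptional band. For the converse we need a notion of stability, in the spirit of [23].

*Definition 5:* A kernel $\varphi$ is **stable** for $x$ if, for every probe $\psi$ and every $\gamma<1$, there are functions $f_\varepsilon$ of the rounded samples $(Q_\varepsilon y[n])_{n\in\mathbb Z}$ with

$$\mathbb P\big(|X(\psi)-f_\varepsilon|>\varepsilon^\gamma\big)\to0\qquad(\varepsilon\to0).$$

**Theorem 2:** Let $x$ be an admissible signal with folded rate of innovation $\rho_T$.

(a) If $1/T>\rho_T$, the kernels that determine $x$ form a dense $G_\delta$ subset of $\mathcal K$.

(b) If $1/T<\rho_T$, no kernel is stable for $x$.

*Proof:* (a) With $f_i$ as above, the kernels that determine $x$ are the intersection of the sets

$$O_{i,n}=\{\varphi\in\mathcal K:\ e(f_i\mid\sigma[X(\varphi)])<1/n\}.$$

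These sets are open by (A8). A kernel from Proposition 1 satisfies $e(f_i\mid\sigma[X(\varphi)])\le\|P_{B^c}f_i\|$. This is less than $1/n$ for small $\alpha$, because $f_i$ has a spectral density. As $\mathcal D$ is dense, so is $O_{i,n}$, and Baire's theorem applies.

(b) Suppose that $\varphi$ is stable, and put $Y=X(\varphi)$. Let $u$ be a vector of $M$ probe values. With probability tending to one, the rounded samples confine $Q_\varepsilon u$ to a list of $O(\varepsilon^{-M(1-\gamma)})$ values. Since $\gamma<1$ is arbitrary, (A3) gives

$$H(Q_\varepsilon u\mid\sigma[Q_\varepsilon Y])=o(\log(1/\varepsilon)).$$

For any band $A$, the variable $P_{A^c}Y$ is $\mathcal F_{A^c}$-measurable. So (A1), (A2) and (A4) give

$$h(Q_\varepsilon Y\mid\mathcal F_{A^c})\le h(Q_\varepsilon P_AY)+O(1)\le|A|\log(1/\varepsilon)+O(1).$$

By (A1), $d(u\mid\mathcal F_{A^c})\le|A|$. Hence $\rho_T\le1/T$. ■

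The two parts concern different notions of reconstruction, and (a) does not assert stability. It does imply that each $X(\psi)$ is a mean square limit of bounded Lipschitz functions of finitely many samples. The error can therefore be made to vanish as the sample noise vanishes, though we obtain no rate.

## V. Signals with finitely many degrees of freedom on intervals

We return to the count of Definition 3. A signal which is low dimensional on time intervals cannot concentrate its innovation in a narrow band. The reason is a Vandermonde system, the one that appears in multicoset sampling [3].

*Proposition 2:* If an admissible signal has at most $\rho$ degrees of freedom per unit of time, then $\rho(A)\le\rho|A|$ for every band $A$.

*Proof:* We may assume $|A|>0$. Let $u$ be a vector of $M$ probe values, with probes supported, after a shift, in $(0,\ell)$. Let $0<\alpha<|A|$. Choose a band $A'$ with $|A\triangle A'|<\alpha$ which, up to endpoints, is a union of $N$ of the arcs $[j/P,(j+1)/P)$. By subdividing, $P$ and $N=P|A'|$ can be taken arbitrarily large.

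**1.** Let $\mathbf u=(u,\dots,U^{N-1}u)$. Definition 3 and (A3) give, as $\varepsilon\to0$,

$$H(Q_\varepsilon\mathbf u)\le\big((\rho+\alpha)(NT+\ell)+\alpha MN+o(1)\big)\log(1/\varepsilon). \tag{17}$$

**2.** Almost every coset $\xi+P^{-1}\mathbb Z$ meets $A'$ in $N$ points. Solving the Vandermonde system at these points gives, for $0\le m<P$,

$$e^{2\pi im\xi}=\sum_{n=0}^{N-1}b_{mn}(\xi)e^{2\pi in\xi}+c_m(\xi).$$

Here the $b_{mn}$ have period $1/P$ and the $c_m$ vanish on $A'$. All these functions are bounded, because the system is the same on every coset up to unimodular factors. Hence $U^mu$ is within $O(\varepsilon)$ in $L^2$ of

$$\sum_nb_{mn}(U)\,U^nQ_\varepsilon u+c_m(U)\big(P_{A^c}u+Q_\varepsilon P_{A\setminus A'}u\big).$$

Each $b_{mn}(U)$ is a function of $U^P$, so the first sum depends only on the shifts of $Q_\varepsilon\mathbf u$ by multiples of $P$. Applying (A1) and (A2) to $\tau^P$, we get

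$$P\,h(Q_\varepsilon u\mid\mathcal F_{A^c})\le H(Q_\varepsilon\mathbf u)+P\,h(Q_\varepsilon P_{A\setminus A'}u)+O(1).$$

With (17) and (A4), this yields

$$d(u\mid\mathcal F_{A^c})\le(\rho+\alpha)\big(T|A'|+\ell/P\big)+2\alpha M .$$

Let $P\to\infty$ and then $\alpha\to0$. ■

Thus $\rho_T\le\rho$, and Theorem 2(a) gives the result announced in the introduction.

**Theorem 3:** Let $x$ be stationary, ergodic under the shift by $T$, and have a spectral density. If $x$ has at most $\rho$ degrees of freedom per unit of time and $1/T>\rho$, then for a generic kernel the uniform samples (1) determine $x$ almost surely.

By Baire's theorem, one kernel in $L^2(\mathbb R)$ serves any countable collection of such signals with bounded spectral densities. We now show that the rate cannot be lowered, even if arbitrary decoders are allowed.

*Proposition 3:* Let $x=\sum_kc_k\delta(t-t_k)$, where the $t_k$ form a simple stationary point process of intensity $\mu$, and the $c_k$ are independent standard Gaussians, independent of the locations. If some $\varphi\in L^2(\mathbb R)$ determines $x$, then $1/T\ge\mu$.

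*Proof:* Condition on the locations. The weights and samples are then jointly Gaussian, so each $c_k$, being a function of the samples, lies in their closed linear span.

Let $e_k(r)$ be the conditional squared distance from $c_k$ to the span of the $y[n]$ with $|nT-t_k|\le r$. It decreases to zero as $r\to\infty$. The weights are orthonormal, so Bessel's inequality gives

$$\sum_{0\le t_k<NT}\big(1-e_k(r)\big)\le N+2r/T+1 .$$

Take expectations, divide by $N$, and let $N\to\infty$. We obtain $\mu T-\mathbb E\sum_{0\le t_k<T}e_k(r)\le1$. Now let $r\to\infty$. ■

For example, let the locations be a stationary renewal process whose gaps take two incommensurable values. The signal is mixing, by the renewal theorem, and has a constant spectral density. On an interval, its real parameters are the weights and one offset. It therefore has at most $\mu$ degrees of freedom per unit of time, and the threshold of Theorem 3 is exact for it.

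## VI. Applications

### A. Streams of Diracs

The choice of probes has been free so far. Step functions see the weights of a stream of Diracs, but see its locations only through discrete data. This has an unexpected consequence.

*Corollary 1:* Let $x$ be an admissible stream of weighted Diracs, with a bounded spectral density and $\mu<\infty$ Diracs per unit of time on average. A generic kernel in $L^2(\mathbb R)$ determines $x$ if $1/T>\mu$. If the weights belong to a fixed countable set, no condition on the rate is needed.

*Proof:* Let $\mathcal D$ be the compactly supported step functions. For large $t$, the interval $(0,t)$ contains at most $(\mu+\alpha)t$ Diracs with probability close to one. On this event, a finite vector of probes supported there lies in a finite union of affine subspaces of dimension at most $(\mu+\alpha)t$. So Definition 3 holds with $\rho=\mu$.

If the weights lie in a countable set, so does this vector, and Definition 3 holds with $\rho=0$. Apply Theorem 3. ■

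For independent Gaussian weights, Proposition 3 shows that $\mu$ is the exact threshold. This is half the usual count $2\mu$.

Consider also the Poisson stream with unit weights, the motivating example of [22]. With smooth probes, its folded rate is $\mu$. The upper bound is Proposition 2. For the lower bound, split $(0,T)$ into $M$ equal cells, and take in each a smooth bump whose derivative is nonzero almost everywhere in the cell. The probe values and their shifts are independent, and each is a mixture of an atom and a density. Rényi's formula [19] gives them total dimension rate $M(1-e^{-\mu T/M})$, which tends to $\mu T$.

So stable sampling of this stream requires $1/T\ge\mu$, while exact reconstruction is possible at every rate. In particular, stability cannot be omitted from Theorem 2(b).

### B. Piecewise bandlimited signals

A nonzero bandlimited Gaussian signal sampled above its Nyquist rate has $\rho_T=1/T$, which is the boundary case of Theorem 2. A bandlimited component can still be handled by applying the theorem outside its band.

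*Corollary 2:* Let $x=b+p$, where the pair $(b,p)$ is stationary and ergodic under the shift by $T$. Suppose that $b$ has a bounded spectral density supported in $[-W/2,W/2]$. Suppose that $p$ is a centered Poisson stream of intensity $\mu$, with independent identically distributed nonzero weights of finite variance. If $1/T>W+\mu$, then for a generic kernel in $L^2(\mathbb R)$ the samples of $x$ determine both $b$ and $p$.

*Proof:* We first recover $p$ from the frequencies that do not alias onto $b$, and then subtract it.

**1.** The frequencies of $p$ that alias into any band $B$ of positive measure determine $p$. To see this, let $a_n$ be the Fourier coefficients of $1_B$. For $0\le t\le T$,

$$P_B\langle p,1_{(0,t]}\rangle=\sum_na_n\langle p,1_{(nT,nT+t]}\rangle .$$

The terms are independent square integrable martingales in $t$. By Doob's inequality, a subsequence of the partial sums converges uniformly almost surely.

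The locations $t_k$ are almost surely distinct modulo $T$. So this process and its shifts have a jump $c_ka_n$ at $t_k-nT$, and no other jumps. Since $|a_n|<a_0=|B|$ for $n\ne0$, the largest jump in each class modulo $T$ identifies $t_k$ and $c_k$.

**2.** Let $G=\{\xi:WT/2<|\xi|\le1/2\}$, and consider the signal $x_G$ defined by

$$X_G(\psi)=P_GX(\psi)=P_G\langle p,\psi\rangle .$$

We compute its rates with step probes. If $|G\setminus A|>0$, part 1 gives $\rho(A)=0$. Otherwise $|A|\ge|G|=1-WT$, while $\rho(A)\le\mu$ by (A5), Proposition 2 and the proof of Corollary 1. The folded rate of $x_G$ is thus at most $\mu/(1-WT)<1/T$.

By Theorem 2(a), for a generic $\varphi$ the sequence $P_GX(\varphi)$ determines $x_G$, and hence $p$. Subtracting the samples of $p$ leaves those of $b$. A generic $\varphi$ also has $\hat\varphi\ne0$ almost everywhere on $[-W/2,W/2]$. As $WT<1$, the remaining samples determine $b$ by linear filtering. ■

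## VII. Conclusion

For stationary signals that have a spectral density and are ergodic under the sampling shift, we obtained the following.

- A signal with at most $\rho$ degrees of freedom per unit of time is almost surely determined by one generic filter and a uniform sampler at any rate above $\rho$. The bound is optimal over this class.
- Without a parametric model, rates above the folded rate of innovation allow exact reconstruction, and rates below it rule out stable reconstruction.
- A sequence can be extrapolated from a band whose measure exceeds its information dimension by arbitrarily little.
- For streams of Diracs with a bounded spectral density, exact reconstruction needs no sampling rate for the locations. For the Poisson stream, stable reconstruction does.
- We do not know when stable reconstruction is possible above the folded rate, or when the kernel can be chosen with rapid decay. The case $1/T=\rho_T$ and the design of practical decoders also remain open.

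## Appendix: Entropy and dimension

Below, $g$ and $g'$ are discrete variables of finite entropy, and $u$ is a square integrable vector in $\mathbb R^M$. We take $0<\varepsilon\le1$ in (A3) and (A4). Logarithms are natural. For entropy rates see [6]. Versions of (A4) and (A6) appear in [5].

**(A1) Addition formula.** For a factor $\mathcal A$,

$$h((g,g')\mid\mathcal A)=h(g\mid\mathcal A)+h(g'\mid\mathcal A\vee\sigma[g]),$$

$$h(g\mid\mathcal A)=H\big(g\mid\mathcal A\vee\sigma(U^ng:n<0)\big)\le H(g\mid\mathcal A).$$

The rate of $(g,\dots,U^{N-1}g)$ under $\tau^N$ is $Nh(g\mid\mathcal A)$. These standard identities do not require ergodicity.

**(A2) Nearby estimates.** If $u'$ is measurable with respect to a $\sigma$-field $\mathcal A$ and $\|u-u'\|\le t\varepsilon$, then

$$H(Q_\varepsilon u\mid\mathcal A)\le M\big(2+\log(1+t)\big).$$

Indeed, each coordinate of $(Q_\varepsilon u-Q_\varepsilon u')/\varepsilon$ is an integer variable with second moment at most $(1+t)^2$. Its entropy is at most $\frac12\log\big(2\pi e((1+t)^2+\frac1{12})\big)$.

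**(A3) Lists.** If, with probability at least $1-\alpha$, the vector $Q_\varepsilon u$ belongs to an $\mathcal A$-measurable list of at most $K$ values, then

$$H(Q_\varepsilon u\mid\mathcal A)\le\log K+\alpha M\log(1/\varepsilon)+O(1).$$

The constant depends only on $M$ and $\|u\|$. To prove this, reveal whether the list contains $Q_\varepsilon u$. On the exceptional event, of probability $\alpha'\le\alpha$, apply (A2) with $u'=0$ and $t=\|u\|/(\varepsilon\sqrt{\alpha'})$.

**(A4) Bandlimited sequences.** If $u=P_Du$, then

$$h(Q_\varepsilon u)\le M|D|\log(1/\varepsilon)+O(1).$$

It suffices to take $M=1$. Add independent noise, uniform on $[0,\varepsilon)$, to each term of the sequence $Q_\varepsilon u$, and call the result $z$. Its differential entropy rate is $h(Q_\varepsilon u)+\log\varepsilon$.

By the Gaussian entropy bound and the Kolmogorov–Szegő prediction formula, this rate is at most $\frac12\int\log(2\pi e\,S_z)$. Here $S_z$ is the density of the absolutely continuous part of the spectral measure of $z$. Since $|z-u|\le\varepsilon$, we have $\int_{D^c}S_z\le\varepsilon^2$ and $\int_DS_z=O(1)$. Jensen's inequality on $D$ and on $D^c$ bounds the rate by $|D^c|\log\varepsilon+O(1)$.

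**(A5) Filtering and conditioning.** The dimension $d(u\mid\mathcal A)$ decreases as $\mathcal A$ grows. If each entry of a finite vector $v$ has the form $\sum_ia_i(U)u_i$, with bounded $a_i$, then

$$d(v\mid\mathcal A)\le d(u\mid\mathcal A).$$

Indeed, the same filters applied to $Q_\varepsilon u$ approximate $v$ within $O(\varepsilon)$, and (A1) and (A2) apply.

**(A6) Superadditivity.** By (A1) and the inclusion $\sigma[Q_\varepsilon u]\subset\sigma[u]$,

$$d((u,v)\mid\mathcal A)\ge d(u\mid\mathcal A)+d(v\mid\mathcal A\vee\sigma[u]).$$

**(A7) The relative Pinsker factor.** The factor $\Pi(\mathcal A)$ contains $\mathcal A$ and increases with it. By (A1) and approximation, every finitely valued $\Pi(\mathcal A)$-measurable variable has zero entropy rate given $\mathcal A$, and $\Pi(\Pi(\mathcal A))=\Pi(\mathcal A)$. Moreover, for $\mathcal G=\Pi(\mathcal A)$ and finitely valued $g$,

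$$\bigcap_n\big(\mathcal G\vee\sigma(U^mg:m\le-n)\big)=\mathcal G .$$

To see this, let $g'$ be finitely valued and measurable with respect to the left side. All its shifts are determined by $\mathcal G$ and the past of $g$. Hence

$$h(g\mid\mathcal G\vee\sigma[g'])=h(g\mid\mathcal G)=h((g,g')\mid\mathcal G).$$

By (A1), $h(g'\mid\mathcal G)=0$, so $g'$ is $\mathcal G$-measurable.

**(A8) Semicontinuity.** For fixed $v$ and $\mathcal A$, the map $w\mapsto e(v\mid\mathcal A\vee\sigma[w])$ is upper semicontinuous on $L^2$. Indeed, it is the infimum of the continuous functions

$$w\mapsto\Big\|v-\sum_{j}a_j\,\Psi_j(U^{-n}w,\dots,U^nw)\Big\|,$$

over finite sums with $a_j$ bounded and $\mathcal A$-measurable, and $\Psi_j$ bounded and Lipschitz.
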